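# A short proof of a semidefinite relaxation theorem for quadratic integral inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of a theorem of Fantuzzi and Wynn, by which two semidefinite conditions imply that a homogeneous quadratic integral functional is non-negative. As in their work, the domain is a compact interval, the boundary conditions are homogeneous, the highest-order terms have constant coefficients, and the lower-order term has a polynomial coefficient. Two elementary properties of polynomial projections replace all manipulations of Legendre series, and the remainder is controlled by explicit diagonal matrices with the original decay rates. With these matrices, the relaxed optimal values converge when the parameter set is convex and contains a point at which the functional controls the highest derivatives.**

## I. INTRODUCTION

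Energy arguments for partial differential equations usually end with an inequality that must be checked on an infinite-dimensional space of functions. If the system has adjustable parameters, one is led to the problem

$$\min_{\boldsymbol\gamma\in\Gamma}\ \boldsymbol c^T\boldsymbol\gamma\quad\text{s.t.}\quad \mathcal F\{\boldsymbol u;\boldsymbol\gamma\}\ge 0\quad\forall\,\boldsymbol u\in H. \tag{1}$$

Here $\Gamma\subset\mathbb R^s$, the space $H$ encodes the boundary conditions, and $\mathcal F$ is an integral that is quadratic in $\boldsymbol u$ and its derivatives and affine in $\boldsymbol\gamma$. Stability thresholds [1] and bounds on turbulent dissipation [2] are obtained in this way.

One route from (1) to a semidefinite program uses sum-of-squares decompositions of the integrand [3]. Another uses Legendre expansions. Fantuzzi and Wynn applied the latter to shear flows in [4], and gave a general result for functionals on an interval in [5, Theorem 1].

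Their argument rests on five lemmas. It integrates uniformly convergent Legendre series term by term, builds matrices from the resulting coefficient recurrences, and uses integrals of triple products of Legendre polynomials to couple low and high modes. The key remainder estimate requires lengthy bounds based on the same recurrences, and is only sketched in [5]. A full treatment appears in [6, Section 4 and Appendix B], which keeps this structure and also allows variable highest-order coefficients. We know of no simpler published proof.

In this note we prove the theorem of [5], including the remainder estimate and its decay rates, without infinite series, coefficient recurrences or triple products. There are two simplifications. First, we replace $\boldsymbol u$ with a single polynomial that has the same boundary values and low-order moments. This yields the finite-dimensional part of the relaxation in one step. Second, we compare each remainder with a slightly longer tail of the highest derivative. Pythagoras' theorem then splits the bound into the two pieces required.

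The tools themselves are classical. The polynomial is a Ritz-type projection, familiar from finite element and spline approximation [7], [8]. The tail inequality is a form of the standard Legendre error estimate [9, Theorem 3.11], and the calculation behind it can also be found in [10, Lemma 1]. We prove both facts in full, and our contribution is their use here. The proof of the theorem consists of Section III and four brief appendices.

*Notation.* We write $\partial=\mathrm d/\mathrm dx$, acting componentwise on vectors. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ and $\perp$ refer to $L^2(-1,1)$, while $\|\cdot\|_\infty$ is the supremum over $x\in[-1,1]$ and $\|\cdot\|_F$ is the Frobenius norm. The polynomials of degree at most $n$ form the space $\mathbb P_n$, with $\mathbb P_{-1}=\{0\}$. The orthogonal projection onto $\mathbb P_n$ is $P_n$, and $T_n:=I-P_n$.

The Legendre polynomials $\mathcal L_n$ are mutually orthogonal and satisfy [11]

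$$\|\mathcal L_n\|_2^2=\frac{2}{2n+1},\qquad -\partial\left[(1-x^2)\,\partial\mathcal L_n\right]=n(n+1)\mathcal L_n, \tag{2}$$

as well as $\mathcal L_n(\pm1)=(\pm1)^n$ and $\|\mathcal L_n\|_\infty=1$. As in [6], $a\sim b$ means that $a/b$ has a positive finite limit as the truncation order $N$ tends to infinity. The number $M$ of additional modes, introduced below, is held fixed in this limit.

## II. MOTIVATING EXAMPLE

Let $\gamma\ge0$, and let $u$ and $v$ solve

$$u_t=u_{xx}+\gamma v,\qquad v_t=v_{xx}+\gamma u$$

on $[-1,1]$, with $u=v=0$ at both ends. The energy $\|u\|_2^2+\|v\|_2^2$ cannot grow if

$$\int_{-1}^1\left[(\partial u)^2+(\partial v)^2-2\gamma uv\right]\mathrm dx\ge0 \tag{3}$$

for all $u,v$ that vanish at $\pm1$. By Poincaré's inequality, this holds exactly when $\gamma\le\pi^2/4$.

Testing (3) on polynomials of bounded degree gives only a necessary condition. For a sufficient one, the part of $2\gamma uv$ lost in the truncation must be absorbed by the derivative terms.

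## III. INNER SDP RELAXATIONS

Fix integers $k\ge1$ and $d_p\ge0$. As in [5], choose

$$N\ge d_p+k-1,\qquad M\ge d_p+k,$$

and set $K:=N+M+k$.

### A. Legendre projections

For $u\in C^k([-1,1])$, write

$$\partial^ku=\sum_{n=0}^K\hat u_n\mathcal L_n+U_k,\qquad U_k:=T_K\partial^ku,$$

and collect the data

$$\hat{\boldsymbol u}:=[\hat u_0,\dots,\hat u_K]^T,\qquad \hat{\boldsymbol u}_b:=[u(-1),\dots,\partial^{k-1}u(-1),\,U_k(-1),\,U_k(1)]^T.$$

Let $\bar u$ be the polynomial determined by

$$\partial^k\bar u=\sum_{n=0}^K\hat u_n\mathcal L_n,\qquad \partial^j\bar u(-1)=\partial^ju(-1)\quad(0\le j<k). \tag{4}$$

It depends linearly on $(\hat{\boldsymbol u}_b,\hat{\boldsymbol u})$.

*Lemma 1 (Moments and endpoints):* The error $e:=u-\bar u$ satisfies $\partial^je\perp\mathbb P_{N+M+j}$ for $0\le j\le k$, and $\partial^je(\pm1)=0$ for $0\le j<k$.

*Proof:* See Appendix I. □

Thus $\partial^ju(\pm1)=\partial^j\bar u(\pm1)$ for $j<k$, while $\partial^ku(\pm1)=\partial^k\bar u(\pm1)+U_k(\pm1)$. These formulae define a matrix $\boldsymbol G$ such that

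$$[u(-1),u(1),\dots,\partial^ku(-1),\partial^ku(1)]^T=\boldsymbol G\begin{bmatrix}\hat{\boldsymbol u}_b\\ \hat{\boldsymbol u}\end{bmatrix}. \tag{5}$$

*Lemma 2 (Tails):* If $\phi\in C^1([-1,1])$ and $n\ge0$, then

$$\|T_n\phi\|_2^2\le\frac{\|T_{n-1}\partial\phi\|_2^2}{(n+1)(n+2)}.$$

*Proof:* See Appendix II. □

### B. Relaxation of the "minimal" functional

Let $\boldsymbol u=[u,v]^T$, and let $0\le\alpha,\beta\le k$ with $\alpha+\beta<2k$. The functional of [5] is

$$\mathcal F\{\boldsymbol u;\boldsymbol\gamma\}:=\int_{-1}^1\left[(\partial^k\boldsymbol u)^T\boldsymbol S(\boldsymbol\gamma)\,\partial^k\boldsymbol u+p(x;\boldsymbol\gamma)\,\partial^\alpha u\,\partial^\beta v\right]\mathrm dx. \tag{6}$$

Here $\boldsymbol S$ is a symmetric $2\times2$ matrix independent of $x$, the polynomial $p$ has degree at most $d_p$ in $x$, and both are affine in $\boldsymbol\gamma$. Given any matrix $\boldsymbol A$ with $4(k+1)$ columns, set

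$$H:=\left\{\boldsymbol u\in C^k([-1,1],\mathbb R^2):\boldsymbol A\boldsymbol u_b=\boldsymbol 0\right\},$$

where $\boldsymbol u_b$ stacks the left-hand sides of (5) for $u$ and $v$. This contains the space used in [5], whose elements are of class $C^{k+1}$.

Apply Section III-A to both components, and put

$$\hat{\boldsymbol w}:=[\hat{\boldsymbol u}_b^T,\hat{\boldsymbol u}^T,\hat{\boldsymbol v}_b^T,\hat{\boldsymbol v}^T]^T,\qquad \boldsymbol W_k:=[U_k,V_k]^T,\qquad\bar{\boldsymbol u}:=[\bar u,\bar v]^T.$$

The remainder to be estimated is

$$\mathcal R\{\boldsymbol u;\boldsymbol\gamma\}:=\int_{-1}^1p\,(T_{N+\alpha}\partial^\alpha u)(T_{N+\beta}\partial^\beta v)\,\mathrm dx.$$

Since $\bar{\boldsymbol u}$ is linear in $\hat{\boldsymbol w}$, the formula

$$\hat{\boldsymbol w}^T\boldsymbol M(\boldsymbol\gamma)\hat{\boldsymbol w}:=\mathcal F\{\bar{\boldsymbol u};\boldsymbol\gamma\}-\mathcal R\{\bar{\boldsymbol u};\boldsymbol\gamma\} \tag{7}$$

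defines a symmetric matrix $\boldsymbol M(\boldsymbol\gamma)$. Its entries are integrals of polynomials and are affine in $\boldsymbol\gamma$.

*Lemma 3:* Every $\boldsymbol u\in C^k([-1,1],\mathbb R^2)$ satisfies

$$\mathcal F\{\boldsymbol u;\boldsymbol\gamma\}=\hat{\boldsymbol w}^T\boldsymbol M(\boldsymbol\gamma)\hat{\boldsymbol w}+\int_{-1}^1\boldsymbol W_k^T\boldsymbol S(\boldsymbol\gamma)\boldsymbol W_k\,\mathrm dx+\mathcal R\{\boldsymbol u;\boldsymbol\gamma\}. \tag{8}$$

*Proof:* See Appendix III. □

For $0\le j\le k$, define

$$n_j:=N+2j-k\ge-1,\qquad \kappa_j:=\prod_{n=n_j+1}^{N+j}\frac1{\sqrt{(n+1)(n+2)}},$$

so that $\kappa_k=1$. Let $\boldsymbol L_j$ be the diagonal matrix, indexed by $0\le n\le K$, whose $n$th diagonal entry is $2/(2n+1)$ if $n>n_j$ and zero otherwise. With blocks matching those of $\hat{\boldsymbol w}$, set

$$\sigma:=\tfrac12\kappa_\alpha\kappa_\beta,\qquad \boldsymbol R:=\sigma\,\mathrm{diag}(\boldsymbol 0,\boldsymbol L_\alpha,\boldsymbol 0,\boldsymbol L_\beta),\qquad\boldsymbol\Sigma:=\sigma\boldsymbol I_2. \tag{9}$$

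*Lemma 4:* The positive semidefinite matrices (9) satisfy $\|\boldsymbol R\|_F\sim N^{\alpha+\beta-2k-1}$ and $\|\boldsymbol\Sigma\|_F\sim N^{\alpha+\beta-2k}$. Moreover, for every $\boldsymbol u\in C^k([-1,1],\mathbb R^2)$,

$$|\mathcal R\{\boldsymbol u;\boldsymbol\gamma\}|\le\|p\|_\infty\left(\hat{\boldsymbol w}^T\boldsymbol R\hat{\boldsymbol w}+\int_{-1}^1\boldsymbol W_k^T\boldsymbol\Sigma\boldsymbol W_k\,\mathrm dx\right). \tag{10}$$

*Proof:* See Appendix IV. □

By (5), a function $\boldsymbol u\in C^k([-1,1],\mathbb R^2)$ lies in $H$ exactly when $\hat{\boldsymbol w}$ lies in the null space of $\boldsymbol A\,\mathrm{diag}(\boldsymbol G,\boldsymbol G)$. Let $\boldsymbol\Pi$ be a matrix whose columns span this null space.

*Theorem 1 (Fantuzzi and Wynn):* In the setting above, let $\boldsymbol R$ and $\boldsymbol\Sigma$ be the matrices (9), or any other symmetric matrices for which (10) holds on $H$. If

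$$\boldsymbol\Pi^T\left[\boldsymbol M(\boldsymbol\gamma)-\|p\|_\infty\boldsymbol R\right]\boldsymbol\Pi\succeq0, \tag{11a}$$

$$\boldsymbol S(\boldsymbol\gamma)-\|p\|_\infty\boldsymbol\Sigma\succeq0, \tag{11b}$$

then $\mathcal F\{\boldsymbol u;\boldsymbol\gamma\}\ge0$ for all $\boldsymbol u\in H$.

*Proof:* By (8) and (10),

$$\mathcal F\{\boldsymbol u;\boldsymbol\gamma\}\ge\hat{\boldsymbol w}^T\left[\boldsymbol M-\|p\|_\infty\boldsymbol R\right]\hat{\boldsymbol w}+\int_{-1}^1\boldsymbol W_k^T\left[\boldsymbol S-\|p\|_\infty\boldsymbol\Sigma\right]\boldsymbol W_k\,\mathrm dx.$$

Since $\hat{\boldsymbol w}$ is in the range of $\boldsymbol\Pi$, both terms are non-negative by (11). □

*Remark 1:* Our $\boldsymbol M$ and $\boldsymbol G$ are exactly those of [5]. To see this, prescribe any vector $\hat{\boldsymbol w}$ and any $n>K$. Take $U_k=c_1\mathcal L_n+c_2\mathcal L_{n+1}$, where

$$c_1+c_2=U_k(1),\qquad(-1)^n(c_1-c_2)=U_k(-1).$$

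Add $\sum_{i\le K}\hat u_i\mathcal L_i$, integrate $k$ times from $-1$ with the prescribed initial values, and do the same for $v$. The result is a polynomial $\boldsymbol u$ with data $\hat{\boldsymbol w}$. Hence (5) and (8) determine $\boldsymbol G$ and the symmetric matrix $\boldsymbol M$ uniquely, and the matrices in [5] satisfy these same identities.

The matrices $\boldsymbol R$ and $\boldsymbol\Sigma$ are specified in [5, Lemma 5] only through the properties in Lemma 4. At a given $N$, the pair (9) may be more conservative than the one used for the computations in [5], but Theorem 1 covers every valid pair.

*Remark 2:* Write $p=\sum_n\hat p_n(\boldsymbol\gamma)\mathcal L_n$ and $\mu(\boldsymbol\gamma):=\sum_n|\hat p_n(\boldsymbol\gamma)|\ge\|p\|_\infty$. For positive semidefinite $\boldsymbol R$ and $\boldsymbol\Sigma$, replacing $\|p\|_\infty$ with $\mu(\boldsymbol\gamma)$ strengthens (11). Slack variables for the absolute values then turn (11) into linear matrix inequalities, as in [5, Remark 1].

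## IV. EXTENSIONS

The simple choice (9) loses nothing as $N\to\infty$, in the sense of the following partial converse. It is not needed for Theorem 1. The use of high-degree test functions in its proof is suggested by [5, Remark 2]. For converse results on Legendre-based conditions for delay systems, see [12].

*Proposition 1:* Let $\boldsymbol R$, $\boldsymbol\Sigma$ and $\sigma$ be given by (9), and let $\mu\ge\|p\|_\infty$. If $\mathcal F\{\boldsymbol u;\boldsymbol\gamma\}\ge2\sigma\mu\|\partial^k\boldsymbol u\|_2^2$ on $H$, then (11) holds with $\mu$ in place of $\|p\|_\infty$.

*Proof:* Let $\mathcal E$ denote the expression in parentheses in (10). Orthogonality gives $0\le\mathcal E\le\sigma\|\partial^k\boldsymbol u\|_2^2$. Therefore, on $H$,

$$\hat{\boldsymbol w}^T[\boldsymbol M-\mu\boldsymbol R]\hat{\boldsymbol w}+\int_{-1}^1\boldsymbol W_k^T[\boldsymbol S-\mu\boldsymbol\Sigma]\boldsymbol W_k\,\mathrm dx=\mathcal F-\mathcal R-\mu\mathcal E\ge\mathcal F-2\mu\mathcal E\ge0.$$

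For $\hat{\boldsymbol w}$ in the range of $\boldsymbol\Pi$, the polynomials of Remark 1 belong to $H$. Their coefficients $c_1,c_2$ stay bounded as $n\to\infty$, so $\|\boldsymbol W_k\|_2\to0$ and (11a) follows. For (11b), take $\hat{\boldsymbol w}=\boldsymbol 0$ and $\boldsymbol W_k=(\mathcal L_{K+1}-\mathcal L_{K+3})\boldsymbol\xi$ with $\boldsymbol\xi\in\mathbb R^2$ arbitrary. This is admissible because $\boldsymbol W_k(\pm1)=\boldsymbol 0$. □

Convergence of the optimal values is anticipated without proof in [5]. It follows under a strict feasibility assumption.

*Corollary 1:* Let $\mathcal F$ be as in (6) and let $\Gamma$ be convex. Suppose that $\mathcal F\{\boldsymbol u;\boldsymbol\gamma_0\}\ge\delta\|\partial^k\boldsymbol u\|_2^2$ on $H$ for some $\boldsymbol\gamma_0\in\Gamma$ and $\delta>0$. Then the infimum of $\boldsymbol c^T\boldsymbol\gamma$ over $\Gamma$, subject to the constraints of Remark 2 with the matrices (9), tends to the infimum in (1) as $N\to\infty$. If the latter is attained, the error is $O(N^{\alpha+\beta-2k})$.

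*Proof:* By Theorem 1, the relaxed infimum is at least the infimum in (1). Conversely, let $\boldsymbol\gamma$ be feasible for (1), and set

$$\theta:=\frac{2\sigma}{\delta}\max\{\mu(\boldsymbol\gamma),\mu(\boldsymbol\gamma_0)\}=O(N^{\alpha+\beta-2k}).$$

For large $N$ we have $\theta\le1$, so $\boldsymbol\gamma_\theta:=(1-\theta)\boldsymbol\gamma+\theta\boldsymbol\gamma_0\in\Gamma$. Since $\mathcal F$ is affine and $\mu$ is convex in the parameters,

$$\mathcal F\{\boldsymbol u;\boldsymbol\gamma_\theta\}\ge\theta\delta\|\partial^k\boldsymbol u\|_2^2\ge2\sigma\mu(\boldsymbol\gamma_\theta)\|\partial^k\boldsymbol u\|_2^2\quad\text{on }H.$$

By Proposition 1, $\boldsymbol\gamma_\theta$ satisfies the relaxed constraints. Its cost differs from that of $\boldsymbol\gamma$ by $O(\theta)$. □

## V. EXAMPLE

Inequality (3) has $k=1$, $\alpha=\beta=0$, $\boldsymbol S=\boldsymbol I_2$ and $p=-2\gamma$. Choose $N=2$ and $M=1$, so that $K=4$ and $\sigma\|p\|_\infty=\gamma/12$. Condition (11b) reads $\gamma\le12$.

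The boundary conditions force $\hat u_0=\hat v_0=0$. Since $2\langle P_2\bar u,P_2\bar v\rangle\le\|P_2\bar u\|_2^2+\|P_2\bar v\|_2^2$, with equality when $\bar u=\bar v$, condition (11a) reduces to

$$\|\partial\bar u\|_2^2-\gamma\|P_2\bar u\|_2^2-\tfrac{\gamma}{12}\|T_1\partial\bar u\|_2^2\ge0.$$

Direct integration gives $P_2\bar u=-\frac13\hat u_1-\frac15\hat u_2\mathcal L_1+\left(\frac13\hat u_1-\frac17\hat u_3\right)\mathcal L_2$. The terms in $\hat u_2$ and $\hat u_4$ decouple and are non-negative for $\gamma\le20/3$. The remaining condition is

$$\begin{bmatrix}\frac23-\frac{4\gamma}{15}&\frac{2\gamma}{105}\\[2pt] \frac{2\gamma}{105}&\frac27-\frac{47\gamma}{1470}\end{bmatrix}\succeq0.$$

It holds at $\gamma=2.46$, close to the exact threshold $\pi^2/4\approx2.4674$.

## VI. CONCLUSION

The relaxation theorem of [5] follows from integration by parts, Legendre's differential equation and orthogonality. This route gives the closed formula (7) for the finite-dimensional matrix and the diagonal remainder matrices (9), which converge to zero at the rates stated in [5]. We have not treated $x$-dependent highest-order coefficients, for which we refer to [6].

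## APPENDIX I
## PROOF OF LEMMA 1

We use downward induction on $j$, starting from $\partial^ke=U_k\perp\mathbb P_{N+M+k}$. Let $j<k$ and suppose that $\partial^{j+1}e\perp\mathbb P_{N+M+j+1}$. By (4), $\partial^je(-1)=0$, and so $\partial^je(1)=\langle\partial^{j+1}e,1\rangle=0$. If $q\in\mathbb P_{N+M+j}$ and $Q$ is a primitive of $q$, integration by parts gives

$$\langle\partial^je,q\rangle=-\langle\partial^{j+1}e,Q\rangle=0.$$

## APPENDIX II
## PROOF OF LEMMA 2

Both sides are continuous in the $C^1$ norm, so by Weierstrass' theorem we may take $\phi$ to be a polynomial. A primitive of $P_{n-1}\partial\phi$ lies in $\mathbb P_n$, and subtracting it from $\phi$ changes neither side. We may therefore assume that $\partial\phi=T_{n-1}\partial\phi$. Writing $\phi$ as a finite sum $\sum_ia_i\mathcal L_i$, integrating by parts and using (2), we find

$$\|\partial\phi\|_2^2\ge\int_{-1}^1(1-x^2)(\partial\phi)^2\,\mathrm dx=\sum_ii(i+1)\,a_i^2\,\|\mathcal L_i\|_2^2\ge(n+1)(n+2)\|T_n\phi\|_2^2.$$

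## APPENDIX III
## PROOF OF LEMMA 3

Put $a=\partial^\alpha u$, $b=\partial^\beta v$, $a_0=P_{N+\alpha}a$ and $b_0=P_{N+\beta}b$. Expanding $ab-(a-a_0)(b-b_0)$ gives

$$\mathcal F-\mathcal R=\int_{-1}^1(\partial^k\boldsymbol u)^T\boldsymbol S\,\partial^k\boldsymbol u\,\mathrm dx+\langle a,pb_0\rangle+\langle b,pa_0\rangle-\langle a_0,pb_0\rangle.$$

Now replace $\boldsymbol u$ with $\bar{\boldsymbol u}$. By Lemma 1, $a$ and $b$ change by functions orthogonal to $\mathbb P_{N+M}$. As $M\ge d_p+k$, this space contains $\mathbb P_{N+\alpha}$, $\mathbb P_{N+\beta}$, $pa_0$ and $pb_0$. Hence $a_0$, $b_0$ and all three inner products are unchanged.

The integral decreases by $\int_{-1}^1\boldsymbol W_k^T\boldsymbol S\boldsymbol W_k\,\mathrm dx$, because $\boldsymbol S$ is constant and each component of $\boldsymbol W_k$ is orthogonal to each component of $\partial^k\bar{\boldsymbol u}$. Together with (7), this is (8).

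## APPENDIX IV
## PROOF OF LEMMA 4

Applying Lemma 2 with $n=N+\alpha,\dots,n_\alpha+1$ in turn, and likewise for $v$, gives

$$\|T_{N+\alpha}\partial^\alpha u\|_2\le\kappa_\alpha\|T_{n_\alpha}\partial^ku\|_2,\qquad\|T_{N+\beta}\partial^\beta v\|_2\le\kappa_\beta\|T_{n_\beta}\partial^kv\|_2.$$

The Cauchy–Schwarz inequality and $2xy\le x^2+y^2$ then yield

$$|\mathcal R|\le\sigma\|p\|_\infty\left(\|T_{n_\alpha}\partial^ku\|_2^2+\|T_{n_\beta}\partial^kv\|_2^2\right).$$

Since $n_\alpha,n_\beta\le K$, Pythagoras' theorem gives

$$\|T_{n_\alpha}\partial^ku\|_2^2=\hat{\boldsymbol u}^T\boldsymbol L_\alpha\hat{\boldsymbol u}+\|U_k\|_2^2,\qquad\|T_{n_\beta}\partial^kv\|_2^2=\hat{\boldsymbol v}^T\boldsymbol L_\beta\hat{\boldsymbol v}+\|V_k\|_2^2,$$

which proves (10).

Finally, $\kappa_j$ is a product of $k-j$ factors, each asymptotic to $1/N$, so $\sigma\sim N^{\alpha+\beta-2k}$. The matrix $\boldsymbol L_j$ has $M+2(k-j)$ nonzero entries, each asymptotic to $1/N$. Both decay rates follow.
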